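# Estimation of a continuous function of low local dimensionality on an arbitrary partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohler, Krzyżak and Langer studied regression functions made of $K$ smooth pieces, each depending on $d^*$ of the $d$ input variables. For pieces defined on polytopes they showed that sparse neural networks achieve the $d^*$-dimensional rate of convergence. We ask what happens if the partition is arbitrary and the function is required to be continuous instead. We show that the local dimensions then add up: for fixed $K$ and smoothness $p>1$, the minimax rate is $n^{-2p/(2p+D)}$ with $D=\min\{d,Kd^*\}$, up to a logarithmic factor. We also determine the exact exponent of $K$. The sample size is effectively divided by $K^{(D+1)(1-1/p)}$, until the rate for Lipschitz functions is reached. The same sparse networks attain these rates for every design distribution, without knowledge of $K$ or $d^*$.

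*Keywords:* continuous selection, curse of dimensionality, deep neural networks, nonparametric regression, rate of convergence.

## 1 Introduction

### 1.1 Nonparametric regression

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with values in $[0,1]^d\times\mathbb R$. From the $n$ observed pairs we want to construct an estimate $m_n$ of $m(x)=\mathbf E\{Y\mid X=x\}$. We measure its quality by the expected $L_2$ error
$$\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$

### 1.2 Rate of convergence

**Definition 1.** Write $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. A function on $\mathbb R^d$ is *$(p,C)$-smooth* if it is $q$ times continuously differentiable and each partial derivative $g$ of order $q$ satisfies $|g(x)-g(z)|\le C\|x-z\|^s$ for all $x,z$.

The minimax rate for such functions is $n^{-2p/(2p+d)}$ (Stone, 1982), which is slow for large $d$. Neural networks converge faster if $m$ is a composition of functions of few variables (Bauer and Kohler, 2019; Schmidt-Hieber, 2020).

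### 1.3 Low local dimensionality

Kohler, Krzyżak and Langer (2019), cited below as KKL, start from a different model:
$$m(x)=\sum_{k=1}^K f_k(x_{J_k})\cdot 1_{A_k}(x)\qquad(x\in\mathbb R^d).\tag{1}$$
Here the sets $A_k$ are disjoint, $x_J=(x^{(j)})_{j\in J}$ and $|J_k|\le d^*$. They object to (1) because it is in general discontinuous. They therefore allow transition zones of probability $O(1/n)$ between the sets, and for simplicity they take the sets to be polytopes with at most $K_1$ facets. In that model their neural network estimate has error of order at most $(\log n)^3\,2^{K_1}K\,n^{-2p/(2p+d^*)}$.

A more direct answer to the objection is to keep (1) and to require continuity.

**Definition 2.** Fix $d$, $p$ and $C>0$. For $K\in\mathbb N$ and $1\le d^*\le d$, the class $\mathcal C(K,d^*)$ consists of all *continuous* functions of the form (1), where $A_1,\dots,A_K$ is any partition of $\mathbb R^d$ into possibly empty sets, $|J_k|\le d^*$, and each $f_k$ is $(p,C)$-smooth and bounded in absolute value by $C$.

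Without continuity the class would contain a fixed multiple of every indicator function, and no rate would be possible. With continuity, $m$ can pass from one piece to another only where the two agree.

The partition can nevertheless be very irregular. For example, let $f_1=0$ and let $f_2$ be a smooth function of $x^{(1)}$ that vanishes exactly on a Cantor set of positive measure. On each complementary interval we may choose either piece. So $A_1$ can have infinitely many components and a boundary of positive measure.

Our question is how well the functions in $\mathcal C(K,d^*)$ can be estimated.

### 1.4 Main results

Let $p>1$ and $D=\min\{d,Kd^*\}$. Up to logarithmic factors and an arbitrarily small power of $K$, we show that the minimax rate is
$$\min\left\{\left(\frac{K^{(D+1)(1-1/p)}}{n}\right)^{\frac{2p}{2p+D}},\ n^{-\frac{2}{2+D}}\right\}.\tag{2}$$
This has three consequences.

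1. The full smoothness $p$ of the pieces can be exploited, although $m$ is in general only Lipschitz continuous and nothing is assumed about the partition.
2. A restriction on the partition is essential for the dimension reduction in KKL. Without it, $d$ pieces of one variable each already produce the full curse of dimensionality.
3. Surprisingly few pieces remove the benefit of smoothness. With $K\ge n^{1/(d+3)}$ pieces of one variable each, the exponent of $n$ is that for Lipschitz functions of $d$ variables, however large $p$ is.

The rate (2) is attained by the estimate of KKL, with subnetworks whose size does not depend on $K$.

### 1.5 Discussion of related results

The results on piecewise smooth functions known to us allow jumps but restrict the partition. Petersen and Voigtlaender (2018) and Imaizumi and Fukumizu (2019) assume smooth boundaries. Liu, Cheng and Liao (2024) assume boundaries of Minkowski dimension $d-1$. Jeong and Ročková (2023) use boxes, and Kinn and Petersen (2026) treat sets definable in an o-minimal structure. None of these assumptions holds for the partitions in Definition 2. To our knowledge, the only rate previously available for this class is the one that follows from Lipschitz continuity.

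In nonsmooth analysis, a continuous $f$ with $f(x)\in\{f_1(x),\dots,f_K(x)\}$ for all $x$ is called a *continuous selection* of $f_1,\dots,f_K$; see Scholtes (2012). A continuous selection of affine functions is a max–min expression in them. For smooth pieces this fails, because the choice can be made independently in many small regions. Our lower bound for fixed $K$ rests on this difference.

The closest earlier result on the role of $K$ is due to Zanotti (2025). It states that a continuous selection of $K$ affine functions has $O(K^{d+1})$ regions of linearity, and that $K^{d+1-o(1)}$ regions can occur. The lower bound builds on the long monotone paths in line arrangements of Balogh et al. (2004). These results count regions regardless of their size. We use their idea of reusing hyperplanes on many scales, but we need a new construction with bounded slopes and regions of controlled volume.

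Our upper bound uses the semialgebraic methods of Yomdin (1983, 1987) and Gromov (1987). Lemma 3 below is related to the coarse Bézout theorem of Buhovsky et al. (2022). Its new feature is a gain for regions of small volume, and this gain produces the factor $1-1/p$ in (2).

### 1.6 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the supremum norm and $\operatorname{vol}$ for Lebesgue measure. The Jacobian of $G$ is $G'$, and $\mathcal T_zG$ is its Taylor polynomial of degree $q$ at $z$. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, continued by zeros. The least number of Euclidean balls of radius $t$ that cover $S$ is $\mathcal N(t,S)$.

We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if also $b\lesssim a$. Constants never depend on $n$, $K$, the bandwidth $h$ or the particular functions considered.

A set has *complexity at most $\kappa$* if it is a Boolean combination of at most $\kappa$ sets $\{R>0\}$, with polynomials $R$ of degree at most $\kappa$.

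### 1.7 Outline

Section 2 defines the estimate and Section 3 states the results. All proofs are in the Supplement.

## 2 Sparse neural network regression estimates

We use the estimate of KKL. The activation function $\sigma:\mathbb R\to[0,1]$ is *2-admissible* in their sense:

- it is nondecreasing and has three bounded continuous derivatives;
- $\sigma'$ and $\sigma''$ are both nonzero at some point;
- $|\sigma(y)-1_{\{y>0\}}|\le1/|y|$ for $y\ne0$.

The logistic function is an example.

Let $\mathcal F(L,r,\alpha)$ be the class of fully connected networks with $L$ hidden layers of $r$ neurons and weights in $[-\alpha,\alpha]$. The sparse networks are
$$\mathcal F^{(sparse)}_{M^*,L,r,\alpha}=\Big\{\sum_{i=1}^{M^*}\mu_ig_i:\ g_i\in\mathcal F(L,r,\alpha),\ |\mu_i|\le\alpha\Big\}.$$

Put $\alpha_n=c_1n^{c_2}$ and $\mathcal P_n=\{2^l:1\le l\le\lceil\log_2n\rceil\}$. For each $M^*\in\mathcal P_n$, fit a function in $\mathcal F^{(sparse)}_{M^*,L,r,\alpha_n}$ to the first $\lceil n/2\rceil$ observations by least squares, and truncate it at $\pm c_3\log n$. The estimate $m_n$ is the candidate with the smallest empirical $L_2$ risk on the remaining observations.

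## 3 Main results

For $p>1$ set
$$D=\min\{d,Kd^*\},\qquad \bar K=\min\Big\{K,\ n^{\frac{D}{(D+1)(D+2)}}\Big\},\qquad \varphi_n=\left(\frac{\bar K^{(D+1)(1-1/p)}}{n}\right)^{\frac{2p}{2p+D}}.$$
If $\bar K<K$, then $\varphi_n=n^{-2/(2+D)}$. Hence $\varphi_n$ equals (2).

**Theorem 1.** *Let $p>1$ and $\eta>0$. Assume that $X$ takes values in $[0,1]^d$, that $\mathbf E\exp(c_4Y^2)\le c_5$ for some $c_4,c_5>0$, and that $m\in\mathcal C(K,d^*)$. Define $m_n$ as in Section 2. Let $L$ and $r$ be sufficiently large, depending only on $d$ and $p$, and let $c_1,c_2,c_3$ be sufficiently large constants. Then for $n>7$*
$$\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)\le c_6\,(\log n)^{D+3}\,\bar K^{\eta}\,\varphi_n.$$
*The constants $c_1,c_2,c_3,c_6$ do not depend on $n$, $K$, $d^*$, $m$ or $\mathbf P_X$.*

**Theorem 2.** *Let $p>1$ and $\eta>0$. Let $X$ be uniform on $[0,1]^d$, and let $Y-m(X)$ be standard normal and independent of $X$. There is $c_7=c_7(d,p,C,\eta)>0$ such that for all $n$, $K$ and $d^*$*
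$$\inf_{\hat m_n}\ \sup_{m\in\mathcal C(K,d^*)}\mathbf E\int|\hat m_n(x)-m(x)|^2\,\mathbf P_X(dx)\ge c_7\,\bar K^{-\eta}\,\varphi_n,$$
*where the infimum is over all estimates.*

Theorem 1 is derived from the following approximation result. The essential point is that the complexity of the cells does not grow with $K$.

**Theorem 3.** *Let $p>1$, $\eta>0$ and $0<h\le1$. Let $f$ be a continuous selection of $(p,1)$-smooth functions $f_1,\dots,f_K:\mathbb R^d\to[-1,1]$. Then $[-1,1]^d$ has a partition into*
$$N\le c(d,p,\eta)\,\big(\log(3/h)\big)^d\,K^{(d+1)(1-1/p)+\eta}\,h^{-d}$$
*sets of complexity at most $\kappa(d,p)$. On each of them $|f-\mathcal T_zf_l|\le c(d,p)\,h^p$ for some $l$ and some $z\in[-1,1]^d$.*

**Remark 1.** Theorems 1 and 2 determine the exponents of $n$ and $K$ however $K$ grows with $n$. We do not determine the logarithmic factors, nor whether the factors $\bar K^{\pm\eta}$ can be removed. As in KKL, the result concerns the exact least squares estimate, and we do not address its computation.

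**Remark 2.** For $p\le1$ and fixed $K$ the rate is also $n^{-2p/(2p+D)}$, and this case is elementary. Along a segment, jump repeatedly to the last point at which one of the currently active pieces is active. This uses each piece at most once, so $m$ is a $(p,K^{1-p}C)$-smooth function of at most $D$ variables. The first step of the proof of Theorem 2 applies to every $p>0$.

*Outline of the proofs.* We attach to $f$ a metric in which $f$ is close to a single piece on every unit ball. These balls give the cells of Theorem 3. Although many pieces may influence one ball, we show that $d+1$ of them suffice to enclose a region inside it. There are about $K^{d+1}$ such tuples. Most of the $N$ regions have volume $O(1/N)$, and a fixed tuple of smooth functions can enclose only a limited number of regions this small. Solving the resulting inequality for $N$ gives Theorem 3. Each cell is then handled by one subnetwork.

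For Theorem 2 we find almost $K^{d+1}$ points that are pairwise separated by $K$ hyperplanes, and we encode one bit at each point.

# Supplementary material

## A Auxiliary results

### A.1 Results from the literature

**Fact 1** (cylindrical decomposition; Basu, Pollack and Roy, 2006). The connected components of a set of complexity at most $\kappa$ in $\mathbb R^d$ have complexity bounded in terms of $d$ and $\kappa$.

**Fact 2** (Yomdin–Gromov lemma; Gromov, 1987; see Binyamini and Novikov, 2019, Section 1.1.1). Let $S\subset[-A,A]^e$ be compact, of complexity at most $\kappa$ and of dimension at most $d$, and let $\nu\in\mathbb N$. Then $S$ is the union of the images of at most $c$ maps $[0,1]^d\to S$ of class $C^\nu$ whose derivatives up to order $\nu$ are bounded by $c$. Here $c=c(A,d,e,\kappa,\nu)$.

The usual statement has open cubes. Applied with $\nu+1$, it gives maps that extend to the closed cube.

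**Fact 3** (a weak form of the quantitative Sard theorem; Yomdin, 1983). Let $e\le d$ and $\nu\ge2$, and let $\phi:[0,1]^e\to\mathbb R^d$ be of class $C^\nu$ with derivatives up to order $\nu$ bounded by $A$. For integers $0\le b<d$ and for $0<\delta\le1$,
$$\mathcal N\big(\delta,\ \phi(\{u:s_{b+1}(\phi'(u))\le A\delta\})\big)\le c(A,d,\nu)\,\delta^{-b-d/(\nu-1)}.$$

**Fact 4** (Remez inequality; Brudnyi and Ganzburg, 1973). Let $R$ be a polynomial of degree at most $\kappa$ whose largest coefficient has modulus 1. Then $\operatorname{vol}\{x\in[-1,1]^d:|R(x)|\le t\}\le c(d,\kappa)\,t^{1/\kappa}$.

### A.2 Continuous selections and length metrics

For a $(p,C)$-smooth function with $p>1$, Taylor's formula gives
$$|f(x)-\mathcal T_zf(x)|\lesssim C\|x-z\|^p,\qquad\|f'(x)-(\mathcal T_zf)'(x)\|\lesssim C\|x-z\|^{p-1}.\tag{3}$$
If also $|f|\le C$, the first inequality bounds $\mathcal T_zf$ on the unit ball around $z$. Hence all derivatives of $f$ up to order $q$ are $\lesssim C$.

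The first lemma is standard.

**Lemma 1.** *A continuous selection $f$ of continuous functions $f_1,\dots,f_K$ on $\mathbb R^d$ depends only on variables on which some $f_k$ depends. A common Lipschitz constant of the $f_k$ is a Lipschitz constant of $f$.*

*Proof.* Fix the variables on which some $f_k$ depends. As a function of the others, $f$ is continuous and takes finitely many values, so it is constant.

The sets $\{f=f_k\}$ are closed. Therefore, if $x'$ is close enough to $x$, a piece that equals $f$ at $x'$ also equals $f$ at $x$. This gives the Lipschitz inequality for all $x'$ near any given $x$, and hence along every segment. ∎

Let $F(x,\xi)$ be continuous, a norm in $\xi$, and bounded below by a positive multiple of $\|\xi\|$. The *length* of a piecewise $C^1$ path is $\int F(x(t),\dot x(t))\,dt$. The *metric with line element $F$* is the infimum of the lengths of connecting paths. It induces the Euclidean topology, and its balls are connected. We always take these balls to be open.

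**Lemma 2.** *Let $P=(P_1,\dots,P_e)$ be a polynomial map on $\mathbb R^d$ of degree at most $q$ with $P(z)=0$, and put $\Psi(x)=((x-z)/h,\,P(x))$. Let $\rho_\Psi$ be the metric with line element $\|\Psi'(x)\xi\|_\infty$. Let $U(t)$ be the component of $\{\|\Psi\|_\infty<t\}$ that contains $z$. The following hold with constants depending only on $d,e,q$.*

**a)** *For $0<\delta\le1$, the set $\{\|\Psi\|_\infty\le t\}$ is a union of $\lesssim\delta^{-d}$ sets of $\rho_\Psi$-diameter at most $\delta t$.*

**b)** *$\rho_\Psi(z,x)\lesssim t$ for $x\in U(t)$.*

**c)** *There are a constant $\delta>0$, a point $z^*\in U(t)$ and a set $I\subset\{1,\dots,e\}$ with $|I|\le d$ that have the following property. If a path starts at $z^*$, and along it the first $d$ coordinates of $\Psi$ and the $P_i$ with $i\in I$ stay within $\delta t$ of their initial values, then the path stays in $U(t)$.*

*Proof.* Replacing $h$ by $ht$ and $P$ by $P/t$, we may assume $t=1$.

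a) The set $\Psi(\mathbb R^d)\cap[-1,1]^{d+e}$ is part of the graph of a polynomial map. Apply Fact 2 to it with $\nu=1$, and cut $[0,1]^d$ into cubes whose side is a small multiple of $\delta$. Each map sends a segment in such a cube to the $\Psi$-image of a $C^1$ path of length at most $\delta$.

b) The continuous function $\rho_\Psi(z,\cdot)$ maps $U(1)$ onto an interval containing $0$. By a), this interval is covered by boundedly many intervals of length 1.

c) Put $a=1/(d+2)$, let $\delta<a$, and suppose that no pair $(z^*,I)$ has the property. We build a tree of depth $d+1$. Its nodes at depth $j$ are pairs $(x,I)$ with $x\in U(1)$, $\|\Psi(x)\|_\infty\le ja$ and $|I|=j$. The root is $(z,\emptyset)$.

Let $(x,I)$ have depth $j\le d$. By assumption, some path from $x$ leaves $U(1)$ while the first $d$ coordinates and the $P_i$ with $i\in I$ change by at most $\delta$. When it first leaves, $\|\Psi\|_\infty=1$. We can therefore stop it earlier, at the first time when some coordinate has changed by $a$. This coordinate is a $P_i$ with $i\notin I$. The stopped path lies in $U(1)$ and satisfies $\|\Psi\|_\infty\le(j+1)a$.

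Choose $\lfloor a/(2(d+1)\delta)\rfloor$ points $x'$ on the stopped path whose values of $P_i$ are at least $2(d+1)\delta$ apart. The pairs $(x',I\cup\{i\})$ are the children of $(x,I)$.

Two different leaves descend from different children of some node. The coordinate $P_i$ that separates these children changes by at most $d\delta$ along each line of descent. So the two leaves have $\rho_\Psi$-distance at least $2\delta$. By a),
$$\lfloor a/(2(d+1)\delta)\rfloor^{d+1}\lesssim\delta^{-d}.$$
This is false if $\delta$ is a sufficiently small constant. ∎

## B Approximation of continuous selections

### B.1 Counting regions of small volume

Consider a smooth function of one variable. Its zeros with slope at least $\theta$ number at most about $\theta^{-1/(p-1)}$. The next lemma extends this observation to several variables, with no nondegeneracy assumption on the Jacobian.

**Lemma 3.** *Let $p>1$, $0<\beta<1/(p-1)$ and $A\ge1$. Let the components of $G:\mathbb R^d\to\mathbb R^d$ be $(p,A)$-smooth and bounded by $A$. Write $B_\theta(x,t)$ for the balls of the metric with line element $\theta\|\xi\|+\|G'(x)\xi\|$.*

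*Let $0<h\le1$, $v>0$ and $Z\subset[-A,A]^d$. Assume that $\|G(z)\|\le Ah^p$ for $z\in Z$, and that the balls $B_{h^{p-1}}(z,h^p/A)$, $z\in Z$, are disjoint and have volume at most $vh^d$. Then*
$$|Z|\le c(d,p,\beta,A)\,v^\beta h^{-d}.$$

*Proof.* Fix $\nu\ge2$ such that $\tau=1-\beta(p-1)-d/(\nu-1)$ is positive. A number $\lambda\ge2$ will be chosen in the third step. Until then, no constant depends on $\lambda$. For $i\in\mathbb N_0$ put
$$R_i=\lambda^ih,\quad\theta_i=\lambda^2R_{i+1}^{p-1},\quad\epsilon_i=2^{-i}h^p/A,\quad t_i=\epsilon_i/\theta_i,\quad B^i(x)=B_{\theta_i}(x,\epsilon_i).$$
Then $t_i\le h/\lambda^2$ and $t_i/t_{i+1}=\Lambda:=2\lambda^{p-1}$. Every $x'\in B^i(x)$ satisfies
$$\|x'-x\|<t_i,\qquad\|G(x')-G(x)\|<\epsilon_i.\tag{4}$$
Define
$$S_i(v)=\{x:\ \|x\|_\infty\le A+R_i,\ \ \|G(x)\|\le AR_i^p,\ \ \operatorname{vol}B^i(x)\le vt_i^d\}$$
and $a_i(v)=R_i^d\,\mathcal N(R_i,S_i(v))$.

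Let $i_0$ be the largest $i$ with $R_i\le1$. Then $a_i(v)\lesssim1$ for $i\le i_0$. Since $\theta_{i_0}\ge1$ and $\|G'\|\lesssim1$, the ball $B^{i_0}(x)$ contains a Euclidean ball of radius $\gtrsim t_{i_0}$. Hence $a_{i_0}(v)=0$ for $v\le v_0$, where $v_0>0$ is a small constant. After decreasing $v_0$, we will prove
$$a_i(v)\le c\sum_{j=1}^d\lambda^{-j+d/(\nu-1)}\,a_{i+1}(c\Lambda^jv)\qquad(i<i_0,\ v\le v_0).\tag{5}$$

In the *first step of the proof* we divide the points of $S_i(v)$ into types and cover the points of each type.

Put $R=R_{i+1}$, let $Q=x_Q+[0,R]^d$ with $x_Q\in R\mathbb Z^d$, and let $P=\mathcal T_{x_Q}G$. By (3), $\|G'-P'\|\lesssim R^{p-1}$ on $Q$, and $\|P\|\le c'R^p$ on $S_i(v)\cap Q$. Apply Fact 2 to
$$\big\{\big((x-x_Q)/R,\ P(x)/R^p\big):\ x\in Q,\ \|P(x)\|\le c'R^p\big\}.$$
This yields boundedly many maps $\Phi=x_Q+R\phi:[0,1]^d\to Q$ whose images cover $S_i(v)\cap Q$. The derivatives of $\phi$ up to order $\nu$ are bounded, and $\|(P\circ\Phi)'\|\lesssim R^p$. Consequently
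$$\|(G\circ\Phi)'\|\lesssim R^p.\tag{6}$$

For each $x\in S_i(v)\cap Q$ fix a representation $x=\Phi(u)$. Call a coordinate of $u$ *free* if it lies in $[1/\lambda,1-1/\lambda]$. Let $M$ consist of the columns of $\phi'(u)$ that belong to free coordinates. The *type* of $x$ is the number $b$ of singular values of $M$ that exceed $1/\lambda$.

Round the other coordinates of $u$ to $0$ or $1$. This moves $u$ to a face of the cube and changes $\phi$ and $\phi'$ by $\lesssim1/\lambda$. Applying Fact 3 with $\delta=1/\lambda$ on each face, we obtain for $b<d$
$$\mathcal N\big(R_i,\ \{\text{points of type }b\text{ in }Q\}\big)\lesssim\lambda^{b+d/(\nu-1)}.\tag{7}$$

In the *second step of the proof* we bound the number of cubes $Q$ that contain a point $x=\Phi(u)$ of type $b$.

Let $E$ be the span of the first $b$ right singular vectors of $M$, regarded as a subspace of $\mathbb R^d$. For a small constant $\mu\in(0,1]$ put
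$$W=\{w\in E:\|Mw\|\le\mu t_i/R\}.$$
For $w\in W$ we have $\|w\|\le\lambda\mu t_i/R\le\mu/\lambda$. Thus $u+W\subset[0,1]^d$, and for small $\mu$ we have $\|\phi'(u+w)-\phi'(u)\|\le1/(2\lambda)$ on $W$. It follows that
$$\|\phi(u+w)-\phi(u+w')-M(w-w')\|\le\tfrac12\|M(w-w')\|\qquad(w,w'\in W).$$
So $\Phi(u+W)$ is the image of a $b$-dimensional Euclidean ball of radius $\mu t_i$ under a map that changes distances by a factor of at most 2.

By (6), the image under $\Phi$ of the segment from $u$ to $u+w$ has length
$$\lesssim\theta_i\mu t_i+R^p\|w\|\le\mu\epsilon_i+\mu\lambda R^{p-1}t_i\le2\mu\epsilon_i$$
in the metric with parameter $\theta_i$. Hence, for small $\mu$,
$$\Phi(u+W)\subset B_{\theta_i}(x,\epsilon_i/2).$$

If $b=d$, this implies $\operatorname{vol}B^i(x)\gtrsim t_i^d$. That is impossible for $v\le v_0$ once $v_0$ is small enough.

If $b<d$, choose $\gtrsim\Lambda^b$ points $x'\in\Phi(u+W)$ at mutual distances at least $2t_{i+1}$. Their balls $B^{i+1}(x')$ are disjoint by (4). They lie in $B^i(x)$, because $\theta_{i+1}\ge\theta_i$ and $\epsilon_{i+1}=\epsilon_i/2$. So one of them has volume
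$$\lesssim\Lambda^{-b}vt_i^d=\Lambda^{d-b}vt_{i+1}^d.$$
By (4), its centre lies in $S_{i+1}(c\Lambda^{d-b}v)$ and within distance $R$ of $Q$.

The number of cubes containing a point of type $b$ is therefore $\lesssim R^{-d}a_{i+1}(c\Lambda^{d-b}v)$. Multiplying by (7) and by $R_i^d$, and summing over $j=d-b$, gives (5).

In the *third step of the proof* we solve the recursion. We have
$$c\sum_{j=1}^d\lambda^{-j+d/(\nu-1)}(c\Lambda^j)^\beta\lesssim\lambda^{-\tau}.$$
Fix $\lambda$ so large that the left side is at most 1. Choose a constant $c_*$ such that $a_i(v)\le c_*v^\beta$ for all $v>v_0$ and $i\le i_0$. By (5) and downward induction from $i_0$, the same inequality holds for all $v>0$.

Now $t_0\asymp h$ and $B^0(z)\subset B_{h^{p-1}}(z,h^p/A)$. Hence $Z\subset S_0(c''v)$, and $\mathcal N(h,Z)\lesssim v^\beta h^{-d}$.

It remains to show that only boundedly many points of $Z$ lie within distance $2h$ of a given $z\in Z$. Put
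$$\Psi(x)=\big((x-z)/h,\ (\mathcal T_zG(x)-G(z))/h^p\big).$$
By (3), these points satisfy $\|\Psi\|_\infty\lesssim1$. A path of $\rho_\Psi$-length at most 1 that starts at one of them stays within distance $\lesssim h$ of $z$. In that region (3) gives
$$h^{p-1}\|\xi\|+\|G'(x)\xi\|\lesssim h^p\|\Psi'(x)\xi\|_\infty.$$
Since the balls in the hypothesis are disjoint, the points have mutual $\rho_\Psi$-distances $\gtrsim1$. Lemma 2 a) bounds their number. ∎

### B.2 Proof of Theorem 3

In the *first step of the proof* we define a metric adapted to $f$. Put $\epsilon=h^p$ and $w_k=\epsilon+|f_k-f|$. Let $\rho$ be the metric with line element
$$F(x,\xi)=\frac{\|\xi\|}{h}+\max_{k,l}\frac{|(f_k-f_l)'(x)\xi|}{w_k(x)+w_l(x)},$$
and write $B(z,t)$ for its balls. The weighting resembles that of the Dikin metric of a polytope.

By Lemma 1, $f$ is differentiable along a piecewise $C^1$ path at almost every time. At such a time its derivative equals that of a piece $f_l$ with $f_l=f$ at that point. To see this, take difference quotients along a sequence of times at which the same piece is active. Since $w_l=\epsilon$ at that point,
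$$\Big|\frac{d}{dt}w_k\Big|\le(w_k+\epsilon)F\le2w_kF.$$
Therefore
$$|\log w_k(x)-\log w_k(z)|\le2\rho(x,z)\qquad\text{for all }k,x,z.\tag{8}$$

In the *second step of the proof* we compare $\rho$ locally with a metric as in Lemma 2. All constants in this step and the next depend only on $d$ and $p$.

Fix $z\in[-1,1]^d$ and an index $l$ with $f_l(z)=f(z)$. Put
$$g_k=\frac{f_k-f_l}{w_k(z)},\qquad P_k=\mathcal T_zg_k-g_k(z).$$
On $B(z,4)$ we have $w_k\asymp w_k(z)$ by (8). Moreover $w_l(z)\le w_k(z)$ and $f_k-f_{k'}=w_k(z)g_k-w_{k'}(z)g_{k'}$. Hence on $B(z,4)$
$$F(x,\xi)\asymp\|\xi\|/h+\max_k|g_k'(x)\xi|.$$
Since $g_k$ is $(p,2/\epsilon)$-smooth, (3) gives
$$\|g_k'(x)-P_k'(x)\|\lesssim1/h\qquad(\|x-z\|\le4h).\tag{9}$$
So we may replace $g_k$ by $P_k$ in the comparison.

The span of the $P_k$ has dimension $e\le\binom{d+q}{d}$. Among the $P_k$ choose a basis $P_{k_1},\dots,P_{k_e}$ whose determinant, relative to a fixed basis of the span, has maximal modulus. By Cramer's rule every $P_k$ is a combination of these with coefficients in $[-1,1]$. With $\Psi_z(x)=((x-z)/h,P_{k_1}(x),\dots,P_{k_e}(x))$ we conclude that
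$$F(x,\xi)\asymp\|\Psi_z'(x)\xi\|_\infty\qquad(x\in B(z,4)).$$

In particular $\|\Psi_z(x)\|_\infty\lesssim\rho(z,x)$ on $B(z,4)$. A path that starts in $B(z,3)$ needs $\rho$-length at least 1 to leave $B(z,4)$. Hence also
$$\min\{\rho(x,x'),1\}\lesssim\rho_{\Psi_z}(x,x')\qquad(x\in B(z,3),\ x'\in\mathbb R^d).\tag{10}$$
Let $U_z(t)$ be the sets of Lemma 2 for $\Psi_z$. By these two inequalities and Lemma 2 b), there is a constant $c_8\ge1$ such that
$$B(z,t/c_8^2)\subset U_z(t/c_8)\subset B(z,t)\qquad(0<t\le1).\tag{11}$$

In the *third step of the proof* we construct the partition. Put $t_0=c_8^{-2}$. Let $V$ be a maximal subset of $[-1,1]^d$ with mutual $\rho$-distances at least $t_0$. It is finite by compactness, and we put $N=|V|$.

By (11) the sets $U_z(1/c_8)$, $z\in V$, cover the cube. By Fact 1 they have bounded complexity. If the sets of $z$ and $z'$ meet, then $z'\in B(z,2)$. By (10) and Lemma 2 a), this ball contains only boundedly many points of $V$.

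Order the sets, remove from each one the earlier sets that meet it, and intersect with the cube. The result is a partition into at most $N$ sets of bounded complexity. The cell of $z$ lies in $B(z,1)$. There $|f-f_l|\le w_l\lesssim\epsilon$ by (8), and $|f_l-\mathcal T_zf_l|\lesssim\epsilon$ by (3).

In the *fourth step of the proof* we bound $N$. The sets $U_z^*=U_z(t_0/(2c_8))$, $z\in V$, lie in the balls $B(z,t_0/2)$. So they are disjoint subsets of $[-2,2]^d$, and at least $N/2$ of them have volume at most $2\cdot4^d/N$.

For each such $z$, Lemma 2 c) provides a point $z^*\in U_z^*$ and a set $I$ of at most $d$ indices of pieces. For $k\in I$ choose $j_k\in\mathbb N_0$ with $2^{j_k}\epsilon\le w_k(z)<2^{j_k+1}\epsilon$. Define
$$G_z=\big(2^{-j_k}(f_k-f_l)\big)_{k\in I},$$
and add zero components to obtain a map into $\mathbb R^d$.

The components of $G_z$ are $(p,2)$-smooth and bounded by 2. From $|f_k-f_l|\le w_k+w_l$ and (8) we get $\|G_z(z^*)\|\lesssim\epsilon$. By (9), for $k\in I$ and $\|x-z\|\le2h$,
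$$\|\xi\|/h+|P_k'(x)\xi|\lesssim\epsilon^{-1}\big(h^{p-1}\|\xi\|+\|G_z'(x)\xi\|\big).$$

Let $A$ be a large constant. Consider a path from $z^*$ whose length is less than $\epsilon/A$ for the line element in the last parentheses. It stays within distance $2h$ of $z$, and the last inequality shows that it satisfies the condition of Lemma 2 c). So the ball $B_{h^{p-1}}(z^*,h^p/A)$ of Lemma 3, formed with $G_z$, is contained in $U_z^*$.

Since $w_k\le3$, the number of different maps $G_z$ is $\lesssim K^{d+1}(\log(3/h))^d$. For each of them apply Lemma 3 to the corresponding points $z^*$, with $v=2\cdot4^d/(Nh^d)$. This gives
$$N\lesssim K^{d+1}(\log(3/h))^d\,(Nh^d)^{-\beta}h^{-d},$$
and hence
$$Nh^d\lesssim\big(K^{d+1}(\log(3/h))^d\big)^{1/(1+\beta)}.$$
As $\beta$ increases to $1/(p-1)$, the exponent $1/(1+\beta)$ decreases to $1-1/p$. A suitable choice of $\beta$ completes the proof. ∎

## C Proof of Theorem 1

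We use two results of KKL. The first is the oracle inequality that they derive from their Lemmas 9–11 at the beginning of the proof of their Theorem 2. For fixed $L$ and $r$, bounded $m$, and under our moment condition, it states that
$$\mathbf E\int|m_n-m|^2d\mathbf P_X\lesssim\min_{M^*\in\mathcal P_n}\Big(\frac{(\log n)^3M^*}{n}+\inf_{g\in\mathcal F^{(sparse)}_{M^*,L,r,\alpha_n}}\int|g-m|^2d\mathbf P_X\Big).\tag{12}$$
The distribution enters the constant only through $c_4$, $c_5$ and the bound on $m$.

The second result consists of their Lemmas 1 and 2. Let $a,H\ge1$. One hidden layer with at most four neurons and weights $\lesssim H^2$ approximates the identity on $[-a,a]$, or the product on $[-a,a]^2$, with error $\lesssim a^3/H$.

**Lemma 4.** *Let $S\subset\mathbb R^d$ have complexity at most $\kappa$, and let $P$ be a polynomial of degree at most $q$ with coefficients $\lesssim1$. Let $L$ and $r$ be large enough in terms of $d,q,\kappa$. Then there is $g\in\mathcal F(L,r,cn^c)$ such that $|g|\lesssim1$ on $[-1,1]^d$, and $|g-P1_S|\lesssim n^{-2}$ on $[-1,1]^d$ outside a set of volume $\lesssim n^{-d-4}$.*

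*Proof.* Write $1_S=\Pi(1_{\{R_1>0\}},\dots,1_{\{R_\kappa>0\}})$, where $\Pi$ is the multilinear extension of a Boolean function. We may assume that the largest coefficient of each $R_i$ has modulus 1.

Put $t=n^{-\kappa(d+4)}$. By Fact 4, the part of the cube where some $|R_i|\le t$ has volume $\lesssim n^{-d-4}$. Elsewhere $|\sigma(n^2R_i/t)-1_{\{R_i>0\}}|\le n^{-2}$. So the function
$$\tilde g=P\cdot\Pi\big(\sigma(n^2R_1/t),\dots,\sigma(n^2R_\kappa/t)\big)$$
satisfies both bounds.

It is computed by a bounded number of affine maps, products and applications of $\sigma$. By inserting identities we arrange this computation in exactly $L$ layers of bounded width. All coefficients, intermediate values and Lipschitz constants involved are bounded by a power of $n$. Replace the identities and products by the networks above, with $H$ a sufficiently large power of $n$. The resulting network differs from $\tilde g$ by at most $n^{-2}$ on the cube. ∎

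*Proof of Theorem 1.* Suppose that on $[-1,1]^d$
$$\Big|m-\sum_{i=1}^NP_i1_{S_i}\Big|\le\Delta,$$
with $P_i$ and $S_i$ as in Lemma 4. We claim that
$$\mathbf E\int|m_n-m|^2d\mathbf P_X\lesssim(\log n)^3N/n+\Delta^2.\tag{13}$$
For $N>n$ this follows from the truncation, so let $N\le n$.

Let $g$ be the sum of the $N$ networks from Lemma 4. On the cube we have $|g-m|\lesssim n$. Outside a subset $E$ of volume $\lesssim n^{-d-3}$ we have $|g-m|\lesssim\Delta+1/n$.

Let $u$ be uniform on $[0,1/n]^d$ and independent of $X$. Then $\mathbf P\{X-u\in E\}\le n^d\operatorname{vol}E\lesssim n^{-3}$. Fix a value of $u$ for which this bound holds. By Lemma 1 the Lipschitz constant of $m$ is $\lesssim1$. Hence
$$\int|g(x-u)-m(x)|^2\,\mathbf P_X(dx)\lesssim\Delta^2+n^{-2}+n^2\cdot n^{-3}.$$
The shift changes only the biases of the first layers. So for large $c_1$ and $c_2$, the function $g(\cdot-u)$ belongs to $\mathcal F^{(sparse)}_{M^*,L,r,\alpha_n}$ for some $M^*\in\mathcal P_n$ with $M^*\le2N$. Now (12) gives (13).

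By Lemma 1, $m$ is a function of $D$ coordinates. If $\bar K=K$, apply Theorem 3 in these coordinates to $m/C$, with
$$h=\big(K^{(D+1)(1-1/p)}/n\big)^{1/(2p+D)}\le1.$$
Then $\Delta^2\lesssim h^{2p}=\varphi_n$ and $N/n\lesssim(\log n)^DK^\eta\varphi_n$.

If $\bar K<K$, approximate the Lipschitz function $m$ by constants on cubes of side $\asymp n^{-1/(2+D)}$ in these coordinates. Then $\Delta^2+N/n\lesssim n^{-2/(2+D)}=\varphi_n$.

In both cases (13) gives the assertion. ∎

## D Proof of Theorem 2

Write $\mathcal R_n$ for the minimax risk in Theorem 2. We begin with a standard reduction.

**Lemma 5.** *Let $m_\omega\in\mathcal C(K,d^*)$ for $\omega\in\{0,1\}^M$, and let $Q_1,\dots,Q_M\subset[0,1]^d$ be disjoint sets of volume $\gamma/M$ each. Assume that $\|m_\omega-m_{\omega'}\|_\infty\le\epsilon$ for all $\omega,\omega'$, and that $|m_\omega-m_{\omega'}|=\epsilon$ on $Q_i$ whenever $\omega_i\ne\omega_i'$. If $n\epsilon^2\le M/100$, then $\mathcal R_n\gtrsim\gamma\epsilon^2$.*

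*Proof.* All Kullback–Leibler divergences are at most $n\epsilon^2/2\le\frac1{16}\log2^{M/8}$. Vectors at Hamming distance at least $M/8$ give functions at squared $L_2$ distance at least $\gamma\epsilon^2/8$. For $M\ge8$ apply the Varshamov–Gilbert bound and Theorem 2.5 of Tsybakov (2009). For $M<8$ apply the two-point bound in his Theorem 2.2. ∎

The next lemma produces the exponent $d+1$. For large $T$ it separates $N$ points by little more than $N^{1/(d+1)}$ hyperplanes.

**Lemma 6.** *For every integer $T\ge2$ there are constants $H_0\ge4d$ and $c_9\ge1$, depending only on $d$ and $T$, with the following property. Let $H\in\{H_0,H_0^2,\dots\}$, $N=H^{T(d+1)}$ and $E=4HN^{1/d}$. Then there exist $N$ points $(x_v,y_v)\in[-E,E]^d\times[-E,E]$ and a set $\mathcal L$ of at most $H^{T+d+5}$ functions*
$$\ell(x)=a+a'x^{(j)},\qquad|a|\le c_9E,\quad|a'|\le c_9,\quad 1\le j\le d,$$
*such that for every ordered pair $v\ne w$ some $\ell\in\mathcal L$ satisfies*
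$$\ell(x_v)\ge y_v+1\qquad\text{and}\qquad\ell(x_w)\le y_w-1.\tag{14}$$

*Proof.* We first construct the points. Choose a badly approximable vector $\vartheta\in[0,1]^d$ (Schmidt, 1980, Chapter II). For $z=(z_0,\dots,z_d)\in\mathbb R^{d+1}$ put
$$x(z)=(z_j+\vartheta_jz_0)_{j=1,\dots,d},\qquad y(z)=z_0.$$
Bad approximability means that, for some integer $\Gamma\ge10$ and all $b\ge1$,
$$\|x(z)\|_\infty\ge\frac{10}{\Gamma}\,b^{-1/d}\qquad(z\in\mathbb Z^{d+1}\setminus\{0\},\ |z_0|\le b).\tag{15}$$

Put $B=\max\{18\Gamma,\Gamma^2,4d\}$ and $H_0=B^{T^{T-1}}$, and write $H=H_0^u$. We define bases $b_1\le\dots\le b_I$ in $T$ consecutive blocks. Block $t$ consists of $uT^{T-t}$ copies of $B^{T^{t-1}}$. The product of the bases in each block is $H$. Since $I\le2uT^{T-1}=2\log_BH$, we have $\Gamma^I\le H$ and $2dI\le H$.

Let $E_0=1$ and $E_i=\Gamma b_i^{1+1/d}E_{i-1}$. Then $E_I\le HN^{1/d}$. Consider the $N$ expansions
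$$v=\sum_{i=1}^I\frac{E_i}{b_i}\,z^{[i]}\qquad\text{with digits }z^{[i]}\in\{0,\dots,b_i-1\}^{d+1},$$
and put $(x_v,y_v)=(x(v),y(v))$. The first $i$ terms of an expansion contribute at most $4E_i$ to each coordinate of $x_v$ and at most $2E_i$ to $y_v$. In particular, the points lie in the required cube.

Next we separate two expansions $v\ne w$. Let $i$ be the largest index at which their digits differ. Let $\bar v$ and $\bar w$ be the sums of their terms with index at least $i$. By (15) there are $j$ and $\varsigma\in\{-1,1\}$ with
$$\varsigma\big(x^{(j)}(\bar w)-x^{(j)}(\bar v)\big)\ge10E_{i-1}.$$

Put $k=6\Gamma b_i^2$. Fix an integer $k'$, depending only on $(i,j,\varsigma)$, with $\varsigma(k'-k\vartheta_j)\in[1,2]$. Define
$$S=\frac{k}{\varsigma(k'-k\vartheta_j)}\in[k/2,k],\qquad\ell(x)=y(\bar v)+S\Big(5E_{i-1}-\varsigma\big(x^{(j)}-x^{(j)}(\bar v)\big)\Big).$$
Then $\ell(x_v)\ge y(\bar v)+SE_{i-1}$ and $\ell(x_w)\le y(\bar v)-SE_{i-1}$. Both $y_v$ and $y_w$ are within $2E_i$ of $y(\bar v)$, and $SE_{i-1}\ge3E_i$. This proves (14). The bounds on the coefficients follow from $S\le6\Gamma H_0^2$.

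Finally we count the functions $\ell$. There are at most $2dI\le H$ triples $(i,j,\varsigma)$. Given the triple, $\ell$ is determined by
$$y(\bar v)+\varsigma Sx^{(j)}(\bar v)=\frac{k'\bar v_0+k\bar v_j}{k'-k\vartheta_j}.$$
The digits in the block of $i$ can be chosen in at most $H^{d+1}$ ways. A digit in a later block has a base $b\ge b_i^T$. Since $|k'|\le k+2$, the integer form $k'z_0+kz_j$ takes at most
$$3kb=18\Gamma b_i^2b\le b_i^3b\le b^{1+3/T}$$
values on such digits. Altogether
$$|\mathcal L|\le H\cdot H^{d+1}\cdot H^{T(1+3/T)}=H^{T+d+5}.\qquad∎$$

*Proof of Theorem 2.* Fix two 1-periodic $C^\infty$ functions $\chi$ and $\zeta$. The function $\chi$ takes values in $[0,1]$, vanishes near the integers and equals 1 on $[1/4,3/4]$. The function $\zeta$ satisfies $\zeta(t)=4t-2$ on $[1/4,3/4]$.

All functions below depend only on the first $D$ coordinates. For $\mu\in\mathbb N$, a *tile* is a cube of the grid of mesh $1/\mu$ in $\mathbb R^D$. Its *core* is the concentric cube of half the side length. Bits attached to tiles outside $[0,1]^D$ are always set to 0.

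In the *first step of the proof* we show that
$$\mathcal R_n\gtrsim n^{-2p/(2p+D)}.\tag{16}$$
Choose nonempty sets $J_1,\dots,J_K$ of size at most $d^*$ with union $\{1,\dots,D\}$. Put
$$\chi_k(x)=\prod_{j\in J_k}\chi(\mu x^{(j)}),\qquad\mu=\lceil n^{1/(2p+D)}\rceil,\qquad\epsilon=c\mu^{-p},$$
where $c$ is a small constant. Attach a bit $\omega_Q$ to each tile $Q$.

If $K=1$, let $m_\omega=\omega_Q\epsilon\chi_1$ on $Q$. If $K\ge2$, put $f_1=\epsilon(1-\chi_1)$ and $f_k=\epsilon\chi_k$ for $k\ge2$, and let
$$m_\omega=f_1+\omega_Q\cdot\max\Big\{\min_{k\ge2}f_k-f_1,\ 0\Big\}\qquad\text{on }Q.$$
At every point this equals one of the $f_k$. At a boundary point of $Q$ some $\chi_k$ vanishes, so the maximum is zero there. Hence $m_\omega$ is continuous. The maximum is at most $\epsilon$, and it equals $\epsilon$ on the core.

For small $c$ we have $m_\omega\in\mathcal C(K,d^*)$ in both cases. Lemma 5 with $M=\mu^D$ and $\gamma=2^{-D}$ gives (16).

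In the *second step of the proof* we treat large $\bar K$. The integer $T$ will be chosen in terms of $d$ and $\eta$. If $\bar K<H_0^{T+d+6}$, then $\bar K$ is bounded and (16) already proves the theorem.

Otherwise $K\ge d$, so $D=d$. Let $H$ be the largest power of $H_0$ with $H^{T+d+6}\le\bar K$, and apply Lemma 6. For $\omega\in\{0,1\}^N$ define
$$g_v(x)=\min\{\ell(x):\ell\in\mathcal L,\ \ell(x_v)\ge y_v+1\},\qquad u_\omega=\max_v\,(g_v+\omega_v).$$

Consider the cube $Q_v=\{x:\|x-x_v\|_\infty\le1/(2c_9)\}\subset[-2E,2E]^d$. On it $g_v\ge y_v+1/2$. For $w\ne v$, (14) applied to the pair $(w,v)$ gives $g_w\le y_v-1/2$ on $Q_v$. Hence the cubes $Q_v$ are disjoint, and $u_\omega=g_v+\omega_v$ on $Q_v$. Also $|u_\omega-u_{\omega'}|\le1$ everywhere.

We now place an independent copy of this construction in each tile. The map
$$\Xi(x)=2E\,\big(\zeta(\mu x^{(j)})\big)_{j=1,\dots,d}$$
sends every core affinely onto $[-2E,2E]^d$. Choose a constant $c_{10}$ with $|\ell\circ\Xi|+1\le c_{10}E$ for all $\ell\in\mathcal L$. Attach a vector $\omega_Q\in\{0,1\}^N$ to each tile, and let
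$$m_\omega(x)=\epsilon\cdot\min\Big\{u_{\omega_Q}(\Xi(x)),\ \min_jc_{10}E\big(2\chi(\mu x^{(j)})-1\big)\Big\}\qquad(x\in Q).$$
This equals $-\epsilon c_{10}E$ on the boundary of each tile, so it is continuous. On the core it equals $\epsilon\,u_{\omega_Q}\circ\Xi$.

At every point $m_\omega$ agrees with one of the functions
$$\epsilon\,\ell\circ\Xi,\qquad\epsilon(\ell\circ\Xi+1),\qquad\epsilon c_{10}E\big(2\chi(\mu x^{(j)})-1\big).$$
There are at most $2|\mathcal L|+d\le H^{T+d+6}\le K$ of them, and each depends on one coordinate. They are $(p,C)$-smooth and bounded by $C$ if $\epsilon=c/(E\mu^p)$ with a small constant $c\le1/10$. So $m_\omega\in\mathcal C(K,1)\subset\mathcal C(K,d^*)$.

In the *third step of the proof* we choose $\mu$ and $T$. By the definitions of $H$ and $\bar K$,
$$NE^2=16H^{2+T(d+1)(d+2)/d}\le16\bar K^{(d+1)(d+2)/d}\le16n.$$
Hence
$$\mu:=\Big\lceil\big(n/(NE^2)\big)^{1/(2p+d)}\Big\rceil\asymp\big(n/(NE^2)\big)^{1/(2p+d)},$$
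and $n\epsilon^2\le N\mu^d/100$.

Apply Lemma 5 to the preimages of the cubes $Q_v$ in the cores. Here $M=N\mu^d$ and $\gamma\asymp N/E^d\asymp H^{-d}$. We obtain
$$\mathcal R_n\gtrsim H^{-d}E^{-2}\Big(\frac{NE^2}{n}\Big)^{\frac{2p}{2p+d}}\gtrsim H^{-d-2}\Big(\frac{N^{1-1/p}}{n}\Big)^{\frac{2p}{2p+d}}.$$

Finally, $H\asymp\bar K^{1/(T+d+6)}$ and $N\asymp\bar K^{(d+1)T/(T+d+6)}$, with constants depending on $d$ and $T$. If $T$ is sufficiently large, the right side is therefore $\gtrsim\bar K^{-\eta}\varphi_n$. ∎
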